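# Closed-loop persistent excitation from a covariance penalty in dual model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual model predictive control adds the predicted parameter covariance to the cost. Only the first move of each plan is applied, so the planned experiment may never take place. We study this issue for real analytic, linearly parametrized systems with measured state, a compact convex input set and a least squares estimator with forgetting factor. Suppose that the log-determinant of the covariance is penalized at every stage, and that every parameter direction can be excited within the horizon from every state of a compact set. Then every closed loop that stays in this set is persistently exciting, for any positive weight and any initial estimate, provided the disturbance is sufficiently small. The required horizon is sharp. Under standard stabilizing conditions, and with an invariant set or small initial errors, a small weight $\rho$ regulates the state to within $O(\sqrt\rho)$. If the linearization is also controllable, the information collected is optimal for this amplitude in every direction, up to a factor independent of $\rho$. A terminal penalty can postpone excitation forever. A trace penalty works locally under slow forgetting, but can fail under fast forgetting.

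## 1 Introduction

An adaptive controller must hold the state near a set point and also move it enough to learn the model (Feldbaum, 1960–61). A direct response is to put the predicted covariance of the parameter estimate into the cost. This idea goes back at least to Wittenmark (1975). It was developed for model predictive control (MPC) by Hovd and Bitmead (2004) and Heirung et al. (2015, 2017); see also Mesbah (2018).

Such a controller plans informative inputs, but it discards all of them except the first. Brüggemann and Bitmead (2020), the starting point of this paper, observe that it is therefore unclear whether the closed loop is persistently exciting (PE). They avoid the difficulty by tracking a periodic PE reference computed offline. Their construction needs an output reachable linearization, and their convergence theorem needs a good initial estimate.

Other guarantees also rest on an added mechanism. Genceli and Nikolaou (1996) and Marafioti et al. (2014) impose excitation constraints on the inputs. Lu and Cannon (2023), for linear systems, and Musavi et al. (2026), for analytic systems, use random signals. Soloperto et al. (2020) bound the cost of active learning by an extra constraint, without establishing PE. Köhler (2026) obtains tracking bounds for certainty-equivalent MPC under large uncertainty, without parameter convergence. Mulagaleti and Bemporad (2026) prove stability of a dual MPC and leave convergence of its estimator open. The closest positive results concern sequential D-optimal design for static regression (Wynn, 1970; Pronzato, 2000), where a chosen experiment is carried out at once. We know of no closed-loop PE theorem for nonlinear MPC based on a covariance penalty alone.

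We prove such a theorem for analytic systems and the log-determinant penalty. The key fact is that one optimal plan is nearly maximally informative on *every initial segment* of the horizon. Replanning therefore cannot keep moving the experiment into the future. Moreover, a model error can spoil the plan only by producing information itself. This makes the result global in the initial estimate.

Three restrictions apply throughout. The optimization problem is solved globally. The admissible disturbance depends on the weight and on the initialization of the estimator. Finally, the state must remain in a compact set, which we guarantee when that set is invariant or the initial errors are small.

### Outline

Section 4 analyzes the receding horizon.

- 4i) Every initial segment of the optimal plan is nearly maximally informative, at a price bounded independently of the covariance.
- 4ii) The closed loop collects a fixed fraction of the available log-information, up to an additive constant.

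Section 5 establishes excitation.

- 5i) The closed loop is PE once the horizon reaches an excitation index of the system.
- 5ii) On an invariant set, this index is finite whenever any controller achieves PE from all initial states.

Section 6 adds a stabilizing condition on the nominal MPC.

- 6i) A small weight $\rho$ gives amplitude $O(\sqrt\rho)$.
- 6ii) With a controllable linearization, no trajectory of comparable amplitude is more informative by more than a constant factor.

Section 7 examines what happens when the design is changed, and Section 8 gives an example.

## 2 Problem formulation

Consider
$$x_{k+1}=f(x_k,u_k,\theta)+w_k,\qquad f(x,u,\vartheta)=f_0(x,u)+\varphi(x,u)^\top\vartheta. \tag{1}$$
The state $x_k\in\mathbb R^n$ is measured, $u_k\in U\subset\mathbb R^m$, and $|w_k|\le\bar w$. The parameter $\theta\in\mathbb R^S$ is unknown. The regressor is $\varphi_k=\varphi(x_k,u_k)\in\mathbb R^{S\times n}$. Vector norms are Euclidean, matrix norms are spectral, and $|x|_Q^2=x^\top Qx$.

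**Assumption 1.** The maps $f_0$ and $\varphi$ are real analytic on $\mathbb R^{n+m}$. The set $U$ is compact and convex, with nonempty interior. △

**Definition 2.** The sequence $\{x_k,u_k\}$ is PE if there are $M\in\mathbb N$ and $\alpha,\beta>0$ such that, for all $k$,
$$\alpha I\le\sum_{i=k}^{k+M-1}\varphi_i\varphi_i^\top\le\beta I.$$
△

Given a state $x$, a model $\vartheta$ and inputs $\mathbf u=(v_0,v_1,\dots)$ in $U$, define the predictions
$$\xi_0=x,\qquad \xi_{j+1}=f(\xi_j,v_j,\vartheta),\qquad \phi_j=\varphi(\xi_j,v_j). \tag{2}$$
For input sequences we use the norm $|\mathbf u|=\max_j|v_j|$.

**Definition 3.** The *excitation index* $L(X)$ of a compact set $X\subset\mathbb R^n$ is the least $L$ with the following property. For every $x\in X$ and $\eta\ne0$, there are $\mathbf u$ and $j<L$ such that $\phi_j^\top\eta\ne0$ in (2) with $\vartheta=\theta$. If no such $L$ exists, $L(X)=\infty$. △

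Only the true system enters this definition, and different directions may use different inputs. If $L=L(X)$ is finite, continuity and compactness give
$$\alpha_0:=\min_{x\in X,\ |\eta|=1}\ \max_{\mathbf u,\ j<L}|\phi_j^\top\eta|^2>0. \tag{3}$$

For instance, consider a steady tuple with input in the interior of $U$ and a controllable linearization. From any nearby state, $(\xi_n,v_n)$ covers an open set. If the rows of $\varphi$ are linearly independent functions, analyticity gives $L(X)\le n+1$ on a small ball $X$, however large $S$ is.

**Problem 4.** Decide whether penalizing the predicted covariance suffices to make the closed loop PE while regulating the state, and quantify the resulting compromise. △

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the system, the regulation cost, the horizon, the forgetting factor and the compact sets named. Unless stated otherwise, they depend neither on the penalty weight nor on any covariance matrix.

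## 3 Preliminaries

We introduce the estimator and the controller, followed by the two properties of analytic functions that the analysis needs.

### 3.1 Recursive least squares with forgetting factor

Fix $\lambda\in(0,1)$, $P_0>0$ and $\hat\theta_0$. With the information matrix $Y_k=P_k^{-1}$, the estimator is
$$Y_{k+1}=\lambda Y_k+\varphi_k\varphi_k^\top,\qquad \hat\theta_{k+1}=\hat\theta_k+P_{k+1}\varphi_ke_k, \tag{4}$$
where $e_k=x_{k+1}-f(x_k,u_k,\hat\theta_k)$. Put $\tilde\theta_k=\theta-\hat\theta_k$ and $E_k=|\tilde\theta_k|_{Y_k}^2$. The following facts are standard; compare Johnstone et al. (1982).

**Lemma 5.** For all $k$, we have $E_k\le\lambda^kE_0+\bar w^2/(1-\lambda)$ and
$$|\tilde\theta_k|^2\le|P_k|E_k\le|P_0|E_0+\frac{|P_k|\bar w^2}{1-\lambda}, \tag{5}$$
$$|\hat\theta_{k+1}-\hat\theta_k|_{Y_{k+1}}\le|e_k|. \tag{6}$$
If $\varphi_k$ and $P_k$ are bounded, then $\{x_k,u_k\}$ is PE. △

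*Proof.* By (4), $Y_{k+1}\tilde\theta_{k+1}=\lambda Y_k\tilde\theta_k-\varphi_kw_k$. Multiplying by $\tilde\theta_{k+1}^\top$ and applying the Cauchy–Schwarz inequality gives $E_{k+1}\le\lambda E_k+|w_k|^2$. This proves the first bound. Together with $|P_k|\le\lambda^{-k}|P_0|$, it gives (5).

Inequality (6) follows from $\varphi_k^\top P_{k+1}\varphi_k\le I$. Finally, the sum in Definition 2 is at least $Y_{k+M}-\lambda^MY_k$, which is uniformly positive definite for large $M$. □

### 3.2 The dual model predictive control framework

Let $x_s(\vartheta)$ and $u_s(\vartheta)$ be locally Lipschitz target maps, possibly constant. For $Q,R>0$ and $\mathbf u\in U^N$, the regulation cost is
$$J_N(x,\mathbf u,\vartheta)=\sum_{j=0}^{N-1}\Big(|\xi_j-x_s(\vartheta)|_Q^2+|v_j-u_s(\vartheta)|_R^2\Big).$$
Its square root is the norm of a locally Lipschitz map, and is therefore locally Lipschitz in all arguments.

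Starting from $\Pi_0=P$, the covariance is predicted by $\Pi_{j+1}^{-1}=\lambda\Pi_j^{-1}+\phi_j\phi_j^\top$. At time $k$, the controller sets $(x,\vartheta,P)=(x_k,\hat\theta_k,P_k)$ and solves
$$\min_{\mathbf u\in U^N}\ J_N(x,\mathbf u,\vartheta)+\rho\sum_{i=1}^N\log\det\Pi_i,\qquad\rho>0. \tag{7}$$
It selects any minimizer $\mathbf u_k^\star$ and applies its first element. The selection need not be continuous.

Define the *information gain* of the first $i$ moves by
$$D_i(x,\mathbf u,\vartheta,P)=\frac{\det(\lambda^{-i}P)}{\det\Pi_i}=\det\Big(I+\sum_{j<i}\lambda^{-j-1}P^{1/2}\phi_j\phi_j^\top P^{1/2}\Big).$$
Then (7) is equivalent to minimizing $J_N-\rho\log G$, where $G=D_1\cdots D_N$. For $1\le i\le N$,
$$a_i\le D_i\le(N\lambda^{-N}a_i)^S,\qquad a_i:=1+\max_{j<i}|P^{1/2}\phi_j|^2. \tag{8}$$
With $D_0=1$ and the shifted plan $\mathbf u^+=(v_1,\dots,v_{N-1},v_{N-1})$, we also have
$$D_i(x,\mathbf u,\vartheta,P)=D_1(x,\mathbf u,\vartheta,P)\,D_{i-1}(\xi_1,\mathbf u^+,\vartheta,\Pi_1). \tag{9}$$

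### 3.3 Two inequalities for analytic functions

Inequalities of the following type, and their derivation from the Noetherian property, are known; see Roytwarf and Yomdin (1997). We prove the form needed here.

**Lemma 6.** Let $\mathcal H$ be a finite-dimensional space of real analytic functions $h(\zeta,v)$ on a product of Euclidean spaces. Let $Z$ be compact, and let $K$ be compact and convex with nonempty interior. Put $\mathcal G=\{h(\zeta,\cdot):h\in\mathcal H,\ \zeta\in Z\}$. For a fixed norm, write
$$\|g\|_{v,r}=\max\{|g(v')|:v'\in K,\ |v'-v|\le r\}.$$
For each $N$ there are $C,\nu$ such that, for all $g,g_1,\dots,g_N\in\mathcal G$, $v\in K$, $r>0$ and $t\ge1$,
$$\|g\|_{v,tr}\le Ct^\nu\|g\|_{v,r}, \tag{10}$$
$$\prod_{i=1}^N\|g_i\|_{v,r}\le C\Big\|\prod_{i=1}^Ng_i\Big\|_{v,r}. \tag{11}$$
△

*Proof. Step I.* Expand $h$ in a basis and regard its coefficients as further variables. By homogeneity, they may be restricted to the unit sphere. We obtain a single analytic function, considered on a compact set.

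The ring of analytic germs at each point is Noetherian. Hence, near that point, the $v$-derivatives of some order are combinations of the lower-order ones, with analytic coefficients. Differentiating gives the same property for every higher order on the same neighborhood. A finite cover therefore yields $\nu$ such that, for all $g\in\mathcal G$ and $v\in K$,
$$\sum_{|\alpha|=\nu+1}|\partial^\alpha g(v)|\le Cj_1(g,v),\qquad j_r(g,v):=\sum_{|\alpha|\le\nu}r^{|\alpha|}|\partial^\alpha g(v)|.$$
Grönwall's inequality along segments gives $j_1(g,v')\le Cj_1(g,v)$ for $v,v'\in K$.

*Step II.* Let $T$ be the Taylor polynomial of $g$ of degree $\nu$ at $v$. For $r\le1$, Step I gives
$$\|g-T\|_{v,r}\le Cr^{\nu+1}j_1(g,v)\le Cr\,j_r(g,v).$$
By convexity, the set defining $\|\cdot\|_{v,r}$ contains a ball of radius $cr$. Thus, for polynomials $p$ of degree at most $N\nu$, the norm $\|p\|_{v,r}$ is uniformly equivalent to the coefficient norm of $p(v+r\,\cdot)$.

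The coefficient norm of a product of $N$ polynomials of degree at most $\nu$ is at least a constant times the product of their norms. This follows from compactness of the unit sphere, since a product of nonzero polynomials is nonzero. Consequently, there is $r_0>0$ such that, for $r\le r_0$,
$$c\,j_r(g,v)\le\|g\|_{v,r}\le Cj_r(g,v),\qquad \Big\|\prod_ig_i\Big\|_{v,r}\ge c\prod_ij_r(g_i,v).$$
For $r\ge r_0$, Step I shows that $\|g\|_{v,r}$ is uniformly equivalent to $\|g\|_{v,r_0}$. Since $j_{tr}\le t^\nu j_r$, both claims follow. □

## 4 Information along the receding horizon

We first study a single plan, then its sensitivity to the model, and finally the sequence of moves actually applied. Assumption 1 holds throughout this section.

### 4.1 The optimal plan

A *ball* in $U^N$ means a set $\{\mathbf u\in U^N:|\mathbf u-\bar{\mathbf u}|\le r\}$ with $\bar{\mathbf u}\in U^N$ and $r>0$.

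**Lemma 7.** Let $(x,\vartheta)$ range over a compact set. Let $P>0$ and $\rho>0$ be arbitrary, and let $\mathbf u^\star$ solve (7).

(a) For every ball $\mathcal B$ containing $\mathbf u^\star$ and every $i\le N$,
$$D_i(\mathbf u^\star)\ge c\exp\Big(-\rho^{-1}\max_{\mathcal B}J_N\Big)\max_{\mathcal B}D_i.$$

(b) For every $\delta>0$ there is $C_\delta$, independent of $P$ and $\rho$, such that
$$J_N(\mathbf u^\star)^{1/2}\le(1+\delta)\Big(\min_{U^N}J_N\Big)^{1/2}+C_\delta\sqrt\rho.$$
△

*Proof.* We can write $D_i=\det(I+P\sum_{j<i}\lambda^{-j-1}\phi_j\phi_j^\top)$. This is a polynomial in the entries of $P$ whose coefficients are analytic in $(x,\vartheta,\mathbf u)$. Hence Lemma 6 applies to all the $D_i$, with constants independent of $P$.

(a) Optimality, $J_N\ge0$ and (11) give
$$G(\mathbf u^\star)\ge e^{-\max_{\mathcal B}J_N/\rho}\max_{\mathcal B}G\ge c\,e^{-\max_{\mathcal B}J_N/\rho}\prod_{l=1}^N\max_{\mathcal B}D_l.$$
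Now divide by the factors $D_l(\mathbf u^\star)\le\max_{\mathcal B}D_l$ with $l\ne i$.

(b) Let $\mathbf u^0$ minimize $J_N$. Put $a=J_N(\mathbf u^\star)^{1/2}$ and $b=J_N(\mathbf u^0)^{1/2}\le a$. We may assume $a>0$. Since $R>0$, we have $|\mathbf u^\star-\mathbf u^0|\le C_1a$.

Fix $0<\sigma\le C_1$, and let $\mathbf u$ maximize $G$ on the ball of radius $\sigma a$ about $\mathbf u^0$. By (10) and (11),
$$G(\mathbf u^\star)\le C(C_1/\sigma)^{N\nu}G(\mathbf u).$$
Also, $J_N(\mathbf u)^{1/2}\le b+C_2\sigma a$. Comparing $\mathbf u^\star$ with $\mathbf u$ in (7) yields
$$a^2\le(b+C_2\sigma a)^2+\rho\log\big(C(C_1/\sigma)^{N\nu}\big).$$
Take square roots, and choose $\sigma$ with $C_2\sigma\le\delta/(1+\delta)$. □

### 4.2 Sensitivity to the model

**Lemma 8.** Let $(x,\vartheta)$ and $(x',\vartheta')$ range over a compact set. Suppose that, for some $s\ge1$,
$$|P|\,|x-x'|^2\le s,\qquad |P|\,|\vartheta-\vartheta'|_{P^{-1}}^2\le s.$$
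Then, for all $\mathbf u\in U^N$ and $1\le i\le N$,
$$D_i(x',\mathbf u,\vartheta',P)\le\big(Cs\,D_i(x,\mathbf u,\vartheta,P)\big)^S.$$
△

*Proof.* Use primes for the predictions from $(x',\vartheta')$. All predictions lie in a fixed compact set, and
$$\xi_{j+1}'-\xi_{j+1}=f(\xi_j',v_j,\vartheta')-f(\xi_j,v_j,\vartheta')+\phi_j^\top(\vartheta'-\vartheta).$$
For $j<i$, the last term satisfies $|P|\,|\phi_j^\top(\vartheta'-\vartheta)|^2\le sa_i$. Lipschitz continuity of $f$ and induction give $|P|\,|\xi_j'-\xi_j|^2\le Csa_i$. Lipschitz continuity of $\varphi$ then gives $a_i'\le Csa_i$. Now apply (8). □

The two models need not be close. By (5), the hypothesis holds in the disturbance-free case for $\theta$ and every $\hat\theta_k$, with $P=P_k$ and a single $s$.

### 4.3 Information collected in closed loop

**Proposition 9.** Let $X$ be compact, let $\kappa,\kappa'\ge1$, and put $\tau=(S+1)^{-N}$. There is $c>0$, depending on $\kappa$ and $\kappa'$, with the following property.

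Let $\mathcal B$ be a ball centered at a constant input sequence, and let $1\le i\le N$. Suppose that the closed loop (1), (4), (7) satisfies, for $j=k,\dots,k+i-1$,
$$x_j\in X,\qquad |P_j|E_j\le\kappa,\qquad |P_j|\bar w^2\le\kappa,$$
$$\mathbf u_j^\star\in\mathcal B,\qquad \max_{\mathcal B}J_N(x_j,\cdot,\hat\theta_j)\le\kappa'\rho.$$
Then
$$\frac{\det Y_{k+i}}{\det Y_k}\ge c\Big(\max_{\mathcal B}D_i(x_k,\cdot,\theta,P_k)\Big)^\tau. \tag{12}$$
△

*Proof.* By (5), $|\tilde\theta_j|^2\le\kappa$, so all states and models below lie in a fixed compact set. Let
$$d_j=\frac{\det Y_{j+1}}{\det(\lambda Y_j)}\ge1+|P_j^{1/2}\varphi_j|^2$$
be the gain realized at time $j$. For $1\le l\le i$ and $j=k+i-l$, put
$$H_l=\max_{\mathcal B}D_l(x_j,\cdot,\hat\theta_j,P_j).$$
This is the best gain that the controller can predict, at time $j$, before the fixed deadline $k+i$.

*Step I: one move.* Lemma 7(a) and (9) give
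$$H_l\le Cd_j\,D_{l-1}\big(x_{j+1}-e_j,(\mathbf u_j^\star)^+,\hat\theta_j,P_{j+1}\big). \tag{13}$$
The shifted plan belongs to $\mathcal B$. For $l=1$, we obtain $H_1\le Cd_{k+i-1}$.

*Step II: the update.* Since $e_j=\varphi_j^\top\tilde\theta_j+w_j$,
$$|P_{j+1}|\,|e_j|^2\le2\lambda^{-1}|P_j|(d_jE_j+\bar w^2)\le4\kappa d_j/\lambda.$$
Let $l\ge2$. By (6), Lemma 8 applies to $(x_{j+1},\hat\theta_{j+1})$ and $(x_{j+1}-e_j,\hat\theta_j)$, with $P=P_{j+1}$ and $s=4\kappa d_j/\lambda$. Thus (13) implies
$$H_l\le C(d_jH_{l-1})^{S+1}.$$
All gains are at least one. Iteration therefore gives $H_i\le Cd^{(S+1)^{i-1}}$, where $d=d_k\cdots d_{k+i-1}$.

*Step III: the true model.* Lemma 8, applied to $(x_k,\hat\theta_k)$ and $(x_k,\theta)$ with $s=\kappa$, gives
$$\max_{\mathcal B}D_i(x_k,\cdot,\theta,P_k)\le CH_i^S\le Cd^{1/\tau}.$$
Since $d=\lambda^{-Si}\det Y_{k+i}/\det Y_k$, this is (12). □

## 5 Persistently exciting closed loop

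A large covariance makes a large gain available, and Proposition 9 forces the closed loop to collect part of it. We use $\det Y_k$ to measure progress, a classical device in least squares theory (Lai and Wei, 1982).

**Theorem 10.** Suppose Assumption 1 holds, $X$ is compact, and $N\ge L(X)$. For every $\rho>0$, $\lambda\in(0,1)$, $P_0>0$ and $c_\theta>0$, there is $\bar p<\infty$ with the following property.

Let $|\tilde\theta_0|\le c_\theta$ and $\bar w^2\le(1-\lambda)/\bar p$. Then the closed loop (1), (4), (7) satisfies
$$|P_k|\le\bar p,\qquad |\tilde\theta_k|^2\le\bar p\Big(\lambda^kE_0+\frac{\bar w^2}{1-\lambda}\Big) \tag{14}$$
whenever $x_0,\dots,x_{k-1}\in X$. In particular, every closed loop that stays in $X$ is PE. △

*Proof. Step I: the constants.* Write $L=L(X)$ and $\kappa=1+|P_0||Y_0|c_\theta^2$. Choose $\kappa'\ge1$ such that $J_N\le\kappa'\rho$ on
$$X\times U^N\times\{\vartheta:|\vartheta-\theta|^2\le\kappa\}.$$

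Suppose that the hypotheses of Proposition 9 hold with $\mathcal B=U^N$ and $i=L$. Apply (3) to a leading unit eigenvector of $P_k$. By (8),
$$\max_{U^N}D_L(x_k,\cdot,\theta,P_k)\ge\alpha_0|P_k|\ge\alpha_0(\det Y_k)^{-1/S}.$$
Hence
$$\det Y_{k+L}\ge c_1(\det Y_k)^{1-\tau/S}. \tag{15}$$
Here $c_1>0$ depends on $\kappa$ and $\kappa'$, but not on $\bar w$. Define
$$\bar y=\max\Big\{|Y_0|,\ \frac{\max_{X\times U}|\varphi|^2}{1-\lambda}\Big\},\qquad \Delta=\min\{c_1^{S/\tau},\ \lambda^{SL}\det Y_0\},\qquad \bar p=\frac{\bar y^{S-1}}{\Delta}.$$

*Step II: induction.* Let $x_0,\dots,x_{t-1}\in X$. Then $Y_t\le\bar yI$. We show by induction that $\det Y_t\ge\Delta$, which implies $|P_t|\le\bar p$.

For $t<L$, this follows from $Y_t\ge\lambda^tY_0$. Let $t=k+L$. For $j<t$, the induction hypothesis gives $|P_j|\bar w^2\le1-\lambda$. By (5), it also gives $|P_j|E_j\le\kappa$. Thus (15) applies, and
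$$\det Y_t\ge c_1\Delta^{1-\tau/S}\ge\Delta.$$
Lemma 5 gives the remaining claims. □

On an invariant set, the hypothesis on the system cannot be weakened.

**Corollary 11.** Suppose Assumption 1 holds, $w_k=0$, and $X$ is compact with $f(X,U,\theta)\subset X$. The following are equivalent.

(i) From every $x_0\in X$, some input sequence, which may depend on $\theta$, produces a PE trajectory.

(ii) $L(X)<\infty$.

(iii) There is a horizon $N$ for which the closed loop (1), (4), (7) is PE for all $x_0\in X$, $\hat\theta_0\in\mathbb R^S$, $P_0>0$, $\rho>0$ and $\lambda\in(0,1)$. △

*Proof.* Theorem 10 shows that (ii) implies (iii), and (iii) clearly implies (i).

Suppose $L(X)=\infty$. For each $L$, consider the pairs $(x,\eta)$ with $x\in X$ and $|\eta|=1$ such that $\phi_j^\top\eta=0$ for all inputs and all $j<L$. These sets are nonempty, compact and nested. A point in their intersection contradicts (i). □

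## 6 Regulation with optimal excitation

Theorem 10 holds for every positive weight. We now show that a small weight preserves regulation and makes efficient use of the remaining motion. Write
$$V_N(x)=\min_{\mathbf u\in U^N}J_N(x,\mathbf u,\theta),\qquad W=V_N^{1/2}.$$

**Assumption 12.** The true target is a steady tuple, normalized to $(x_s(\theta),u_s(\theta))=(0,0)$. It lies in the interior of $X\times U$, where $X$ is compact. There is $\gamma\ge1$ such that $V_N(x)\le\gamma|x|_Q^2$ for all $x\in X$ and all $N$. △

This is the usual cost controllability condition, imposed only on the true system. The bound holds on a small ball if the linearization is stabilizable.

### 6.1 Practical regulation

The next proof combines Lemma 7(b) with the standard argument for MPC without terminal conditions (Grimm et al., 2005).

**Lemma 13.** Under Assumptions 1 and 12, there is $N_0$ such that each $N\ge N_0$ admits $q\in(0,1)$ and $\varepsilon_0,C>0$ with the following property. If $x_k\in X$ and $\varepsilon_k':=\sqrt\rho+|\tilde\theta_k|+\bar w\le\varepsilon_0$, then, whatever $P_k$ is,
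$$W(x_{k+1})\le qW(x_k)+C\varepsilon_k',\qquad |\mathbf u_k^\star|\le C\big(W(x_k)+\varepsilon_k'\big).$$
△

*Proof.* Put $a=J_N(x_k,\mathbf u_k^\star,\theta)^{1/2}$ and let $0<\delta\le1$. Lemma 7(b) and Lipschitz continuity in $\vartheta$ give
$$a\le(1+\delta)W(x_k)+C_\delta\varepsilon_k'.$$
Since $R>0$, the bound on $\mathbf u_k^\star$ follows.

Let $\xi_j$ be the predictions under $\mathbf u_k^\star$ and $\theta$. Some $j\in\{1,\dots,N-1\}$ satisfies $|\xi_j|_Q^2\le a^2/(N-1)$. For small $\varepsilon_0$, we have $a\le1+2\sqrt\gamma\max_X|x|_Q$. This bound is independent of $N$, so $\xi_j\in X$ when $N_0$ is large.

Follow the plan from $\xi_1$ to $\xi_j$ and continue optimally. This gives
$$\begin{aligned}V_N(\xi_1)&\le a^2-|x_k|_Q^2+\frac{\gamma a^2}{N-1}\\&\le\Big[\Big(1+\frac{\gamma}{N-1}\Big)(1+\delta)^3-\frac1\gamma\Big]V_N(x_k)+C_\delta(\varepsilon_k')^2.\end{aligned}$$
The bracket is less than one if $N_0\ge2\gamma^2+1$ and $\delta$ is small. Finally, $x_{k+1}=\xi_1+w_k$ and $W$ is locally Lipschitz. □

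**Theorem 14.** Suppose Assumptions 1 and 12 hold and $N\ge\max\{L(X),N_0\}$. There are $\rho_0,c_0,C>0$ with the following property. Let $0<\rho\le\rho_0$ and $P_0>0$, and suppose that either

- (A) $f(X,U,\theta)\subset\operatorname{int}X$ and $x_0\in X$, with $\hat\theta_0$ arbitrary; or
- (B) $|x_0|\le c_0$ and $|P_0|E_0\le c_0^2$.

Let $\bar w$ be below a positive threshold that depends on $\rho$, $P_0$ and $|\tilde\theta_0|$. Then the closed loop stays in $X$, is PE, satisfies (14), and obeys
$$\limsup_{k\to\infty}\big(|x_k|+|\mathbf u_k^\star|\big)\le C\sqrt\rho. \tag{16}$$
△

*Proof.* Choose $\rho_0\le1$ and $c_0$ with $c_0+3\sqrt{\rho_0}\le\varepsilon_0$. Take $\bar p$ from Theorem 10, and require
$$\bar w^2\le\rho,\qquad \frac{\bar p\,\bar w^2}{1-\lambda}\le\frac\rho2.$$

In case (A), the state stays in $X$ when $\bar w$ is small. In case (B), suppose $x_0,\dots,x_k\in X$. By (5) and (14), $|\tilde\theta_j|\le c_0+\sqrt\rho$ for $j\le k$. Lemma 13 then gives
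$$|x_{k+1}|_Q\le W(x_{k+1})\le C(c_0+\sqrt{\rho_0}).$$
For small $c_0$ and $\rho_0$, induction keeps the state in $X$.

In both cases Theorem 10 applies at all times. By Lemma 5, for all large $k$,
$$|\tilde\theta_k|^2\le|P_k|E_k\le\rho\le1,\qquad |P_k|\bar w^2\le1. \tag{17}$$
Thus $\varepsilon_k'\le3\sqrt\rho$ eventually, and Lemma 13 gives (16). □

### 6.2 Optimal information at a given amplitude

The sensitivity to a parameter direction $\eta$ at amplitude $\epsilon$ is
$$\|\eta\|_\epsilon=\max_{|(x,u)|\le\epsilon}|\varphi(x,u)^\top\eta|.$$
For nonlinear systems, different directions can scale with different powers of $\epsilon$. The next theorem shows that the controller attains all these scales without knowing them. Its passage from a determinant to individual directions follows the idea of Kiefer and Wolfowitz (1960).

**Theorem 15.** In the setting of Theorem 14, suppose also that the linearization at the origin is controllable and $N\ge n+1$. Put $\epsilon=\sqrt\rho$. After $\rho_0$ is decreased, the following hold with constants independent of $\rho$, $P_0$ and $\hat\theta_0$.

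(a) For all large $k$ and all $\eta$,
$$c\|\eta\|_\epsilon^2\le\eta^\top Y_k\eta\le C\|\eta\|_\epsilon^2.$$
Moreover, $\limsup_k\|\tilde\theta_k\|_\epsilon\le C\bar w$.

(b) Let $t\ge1$, and let $(x_k',u_k')$ be any sequence whose norm is eventually at most $t\epsilon$. Its information matrices, generated by (4), satisfy $Y_k'\le C_tY_k$ for all large $k$. △

*Proof. Step I: upper bounds.* Analyticity and $L(X)<\infty$ imply that $\|\cdot\|_\epsilon$ is a norm. John's ellipsoid theorem provides $\Gamma>0$, depending on $\epsilon$, such that
$$\eta^\top\Gamma\eta\le\|\eta\|_\epsilon^2\le S\,\eta^\top\Gamma\eta.$$
Apply (10) to the functions $|\varphi(\cdot)^\top\eta|^2$ on the ball of radius $t$. This gives $\|\eta\|_{t\epsilon}\le C_t\|\eta\|_\epsilon$. Summing (4), we find that every sequence in (b) eventually satisfies $Y_k'\le C_t\Gamma$.

By (16), this includes the closed loop itself. Hence $\bar Y_k:=\Gamma^{-1/2}Y_k\Gamma^{-1/2}\le CI$ for large $k$.

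*Step II: the available gain.* By (16), $|x_k|\le C\epsilon$ for large $k$. Controllability and the Implicit Function Theorem give a constant $b$ with the following property, for small $\epsilon$. From $x_k$, every point $z$ with $|z|\le\epsilon$ is reached as $(\xi_n,v_n)$ under the true model by a plan in
$$\mathcal B=\{\mathbf u:|\mathbf u|\le b\epsilon\}\subset U^N.$$
By (16), we can choose $b$ so that also $\mathbf u_k^\star\in\mathcal B$ for large $k$. From (8),
$$\max_{\mathcal B}D_{n+1}(x_k,\cdot,\theta,P_k)\ge\max_{|z|\le\epsilon}|P_k^{1/2}\varphi(z)|^2=\max_{|\eta|=1}\|P_k^{1/2}\eta\|_\epsilon^2\ge|\bar Y_k^{-1}|.$$

*Step III: the collected gain.* The function $J_N^{1/2}$ is locally Lipschitz and vanishes at $(0,0,\theta)$. By (17), $J_N(x_k,\cdot,\hat\theta_k)\le C\rho$ on $\mathcal B$. Proposition 9 therefore applies for large $k$, with $\kappa=1$ and with $\kappa'$ independent of $\rho$ and the initialization. It gives
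$$\det\bar Y_{k+n+1}\ge c\,(\det\bar Y_k)^{1-\tau/S}.$$
Taking logarithms shows that $\liminf_k\det\bar Y_k\ge c^{S/\tau}$. Together with $\bar Y_k\le CI$, this yields $Y_k\ge c\Gamma$ for large $k$.

The matrix bounds in (a) and (b) follow. Finally, $\|\tilde\theta_k\|_\epsilon^2\le CE_k$, and Lemma 5 bounds $E_k$. □

## 7 Limits of the design

The controller (7) looks far enough ahead, penalizes every stage, forgets old data and uses the log-determinant. Theorem 10 can fail if any one of these features is changed. In the counterexamples, $U=[-1,1]$, the target is the origin and $w_k=0$.

### 7.1 Horizon, stages and forgetting

**Proposition 16.**

(a) For every $n$, there is a linear system with $L(X)=n+1$ on every ball $X$ about the origin, such that $N\le n$ and $x_0=0$ give $u_k=0$ for all $k$.

(b) Consider $x_{k+1}=\theta u_k$, with $N\ge2$ and $\rho N<R$. Restrict the sum in (7) to a nonempty subset of $\{2,\dots,N\}$, for example the terminal stage. Then $u_k=0$ for all $k$.

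(c) For the same system, the full sum in (7) and $\lambda=1$, we have $\sum_ku_k^2<\infty$ for every $N$ and $\rho$.

None of these closed loops is PE. △

*Proof.* (a) Take $x_{k+1}^{(1)}=\theta x_k^{(n)}+u_k$ and $x_{k+1}^{(i)}=x_k^{(i-1)}$ for $i\ge2$. The first predicted regressor affected by the input is $\phi_n$, and the earlier ones vanish when $x=0$. Thus $L(X)=n+1$. For $N\le n$ the penalty is independent of the plan, so the zero plan is the unique minimizer at the origin.

(b) Put $s_j=v_j^2\in[0,1]$. Then $J_N=Qx^2+\sum_jr_js_j$ with $r_0\ge r_1\ge R$, and
$$\Pi_i^{-1}=\lambda^iY_k+\sum_{j<i}\lambda^{i-1-j}s_j.$$
If $s_1>0$ at a minimizer, the derivative of the cost with respect to $s_1$ is nonpositive. This gives $R\le\rho N/s_1$, so $s_1<1$.

If $s_0>0$, transfer a small amount from $s_0$ to $s_1$. This does not increase $J_N$ and strictly decreases every $\Pi_i$ with $i\ge2$. Hence $s_0=0$.

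(c) If $u_k\ne0$, the same derivative test for $s_0$ gives $R\le\rho N/Y_{k+1}$. Therefore
$$Y_k=Y_0+\sum_{j<k}u_j^2\le\max\{Y_0,\rho N/R\}.$$
□

### 7.2 The trace penalty

The trace is a common alternative to the log-determinant. For it we obtain a result that is local in the estimate and needs slow forgetting. Some restriction on the forgetting factor is necessary.

Let $\bar\phi$ bound the regressors $|\phi_j|$ appearing in (3), and put $\sigma=\alpha_0/(S\bar\phi^2)$.

**Proposition 17.** Suppose Assumption 1 holds, and replace $\log\det\Pi_i$ by $\operatorname{tr}\Pi_i$ in (7).

(a) Let $X$ be compact, $N\ge L(X)$ and $\lambda^{2N+1}>1-\sigma/N$. Fix $\rho>0$ and $P_0>0$. If $|\tilde\theta_0|$ and $\bar w$ are sufficiently small, every closed loop that stays in $X$ is PE.

(b) For every $\lambda<1/2$, there is a polynomial system with excitation index one such that $N=1$ produces a bounded closed loop that is not PE. This holds for every $\rho>0$, even with $\hat\theta_0=\theta$. △

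*Proof.* (a) In this part, constants may depend on $\rho$. Let $F(x,\mathbf u,P)=\sum_{i=0}^N\operatorname{tr}\Pi_i$, computed with the true model, and let $F_\ast=\min_{\mathbf u}F$. Both functions are continuous, and
$$\operatorname{tr}P\le F_\ast\le C_0\operatorname{tr}P.$$
Along any plan, $\pi_i=\lambda^i\operatorname{tr}\Pi_i$ is nonincreasing.

*Step I.* Let $\eta$ be a leading unit eigenvector of $P$. By (3), there are a plan, an index $j<N$ and a unit vector $\omega$ such that $a=\phi_j\omega$ satisfies $(a^\top\eta)^2\ge\alpha_0$. For this plan,
$$\pi_N\le\operatorname{tr}(P^{-1}+aa^\top)^{-1}\le\operatorname{tr}P-\frac{\alpha_0|P|^2}{1+\bar\phi^2|P|}\le(1-\sigma)\operatorname{tr}P+C.$$
Hence $F_\ast-\operatorname{tr}P\le\lambda^{-N}(N-\sigma)\operatorname{tr}P+C$.

Now take any plan with $F\le F_\ast+C$. Since $N\pi_N\le F-\operatorname{tr}P$, it satisfies
$$\operatorname{tr}\Pi_N\le\lambda^{-2N}(1-\sigma/N)\operatorname{tr}P+C.$$
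Shifting this plan and using the condition on $\lambda$ gives, for some $q\in(0,1)$,
$$F_\ast(\xi_1,\Pi_1)\le F-\operatorname{tr}P+\lambda^{-1}\operatorname{tr}\Pi_N\le qF_\ast(x,P)+C. \tag{18}$$

*Step II.* Fix $\bar p$, and take $\bar y$ as in Theorem 10. Consider the compact set where $x_k\in X$ and $\bar y^{-1}I\le P_k\le\bar pI$. If $|\tilde\theta_k|\le1$ and $\bar w$ are small enough, uniform continuity has two consequences on this set. Using $\hat\theta_k$ in place of $\theta$ changes $F$ by at most one. The disturbance changes the next value of $F_\ast$ by at most one.

Since $J_N$ is bounded, (18) applies to the selected plan. Thus
$$F_\ast(x_{k+1},P_{k+1})\le qF_\ast(x_k,P_k)+C,$$
with $C$ independent of $\bar p$. Choose $\bar p=\max\{C_0\operatorname{tr}P_0,\ C/(1-q)\}$. By (5), the estimation error remains as small as required while $|P_k|\le\bar p$, provided $|\tilde\theta_0|$ and $\bar w$ are small. Induction gives $F_\ast(x_k,P_k)\le\bar p$ for all $k$, and Lemma 5 gives PE.

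(b) Let the state be $(\chi,z)\in\mathbb R^2\times\mathbb R$, with
$$\chi_{k+1}=\big(z_kI+A(u_k)\big)^\top\theta,\qquad z_{k+1}=\sqrt{2\lambda}\,z_k,\qquad A(u)=\begin{bmatrix}u^2&u\\-u^3&-u^2\end{bmatrix}.$$
If $(zI+A(u))^\top\eta=0$ for all $u\in U$, comparison of coefficients gives $\eta=0$. The excitation index is therefore one.

The matrix $A(u)$ has zero trace and zero determinant. Let $t$ be its squared Frobenius norm. If $\lambda Y_k=y_kI$, then
$$\operatorname{tr}\Pi_1=\frac{2(y_k+z_k^2)+t}{(y_k+z_k^2)^2+y_kt}.$$
This is nondecreasing in $t$ when $y_k\le z_k^2$. In that case $u_k=0$ is the unique minimizer, and $\lambda Y_{k+1}=y_{k+1}I$ with
$$y_{k+1}=\lambda(y_k+z_k^2)\le z_{k+1}^2.$$
Starting from $z_0=1$ and $P_0=I$, the input is thus zero forever. The state and the regressor tend to zero. □

## 8 Example

Consider the bilinear system of Hovd and Bitmead (2004),
$$x_{k+1}=\theta_1x_k+\theta_2x_ku_k+u_k+w_k,$$
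with $U=[-\bar u,\bar u]$ and the origin as target.

For $\theta=(1,0.1)$, Brüggemann and Bitmead (2020, Section 8.2) note that their eigenvalue and output reachability conditions both fail, and they find a reference numerically. The linearization is controllable, however, and the functions $x$ and $xu$ are independent. Thus $L(X)\le2$ on a small interval, and Theorems 14(B) and 15 apply for a sufficiently long horizon.

Here $\|\eta\|_\epsilon$ is uniformly equivalent to $\epsilon|\eta_1|+\epsilon^2|\eta_2|$. For a small weight, small initial errors and a sufficiently small disturbance, we therefore have, for large $k$,
$$|x_k|\le C\sqrt\rho,\qquad c\begin{bmatrix}\rho&0\\0&\rho^2\end{bmatrix}\le Y_k\le C\begin{bmatrix}\rho&0\\0&\rho^2\end{bmatrix}.$$
The asymptotic errors in $\theta_1$ and $\theta_2$ are $O(\bar w/\sqrt\rho)$ and $O(\bar w/\rho)$, respectively.

Suppose instead that $|\theta_1|+|\theta_2|\bar u<1$. Every sufficiently large symmetric interval $X$ then satisfies the invariance condition in (A). If $1+\theta_2x\ne0$, the pair $(\xi_1,v_1)$ fills a rectangle. Otherwise $1+\theta_2\xi_1=1-\theta_1\ne0$, and $(\xi_2,v_2)$ does. Hence $L(X)\le3$.

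By Theorem 10, horizon three gives PE from every initial estimate under sufficiently small disturbances. The same horizon suffices if the model is enlarged by any finite number of independent analytic basis functions whose true coefficients are zero.

## 9 Conclusion

For analytic systems with bounded trajectories and sufficiently small disturbances, a stagewise log-determinant penalty gives closed-loop PE once the horizon reaches the excitation index. It needs no reference design, excitation constraint, randomization or accurate initial estimate. Under the additional conditions of Section 6, it also regulates the state and collects information of optimal order in every direction. Questions left open include hard state constraints, sharp disturbance margins, and a result for the trace penalty that is global in the estimate.
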